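# The exact worst-case accuracy of fully stochastic trust-region methods with Barzilai–Borwein steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting accuracy of the TRishBB framework of Bellavia, Morini and Yousefi. For nonconvex objectives and unbiased gradients with variance at most $M_g$, they bound the average squared gradient norm by $(16\kappa^2-1)M_g$, where $\kappa=\gamma_1/\gamma_2$ is the ratio of the normalization parameters. We show that, as the stepsize $\alpha$ tends to zero, the true worst case equals the value of a finite-dimensional moment problem, for every choice of the other parameters. In their parameter range, the optimal constant is $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ for $\kappa\le11$ and is asymptotic to $\frac{3-2\sqrt2}{4}\kappa$ for large $\kappa$. Under the Polyak–Łojasiewicz condition it is $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ for every $\kappa$. The upper bounds are nonasymptotic and hold for all $\alpha<2/(\gamma_1L)$ and every positive safeguard on the steplengths. For biased gradients we remove the restriction on $\kappa$ and again prove matching lower bounds.

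**Keywords:** stochastic trust-region methods, Barzilai–Borwein method, worst-case analysis, moment problems.

## 1. Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth, possibly nonconvex, and accessible through stochastic gradients $g_k$. Finite sums with mini-batch sampling are the standard example.

The Trust-Region-ish (TRish) method [2] normalizes $g_k$ when its norm lies in $[1/\gamma_1,1/\gamma_2]$ and takes a stochastic gradient step otherwise. The TRishBB framework [1] adds a steplength $\mu_k\ge\mu_{min}$ of Barzilai–Borwein (BB) type [5]. Since the length of the step depends on the current sample, these methods in general reach only a neighborhood of stationarity, however small the stepsize $\alpha$ is.

Let $\kappa=\gamma_1/\gamma_2$. For unbiased gradients with variance at most $M_g$, Theorem 3.4 of [1] gives
$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le(16\kappa^2-1)M_g\quad\text{if}\quad\alpha\le\frac{\gamma_2}{8\gamma_1^2L},\ \ \mu_{min}\ge\frac{4\gamma_1\alpha}5.\tag{1}$$
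Under the Polyak–Łojasiewicz (PL) condition with constant $c$, Theorem 3.3 of [1] bounds the optimality gap by the same quantity divided by $2c$. Theorems 3.1 and 3.2 of [1] treat biased gradients when $\kappa$ is close enough to one.

We replace these four bounds by bounds that are optimal as $\alpha\to0$.

- For nonconvex $f$, the worst-case limit in (1) is the value $V_*$ of a scalar moment problem (Theorems 3.4 and 4.4). We also evaluate the best constant $\Theta$ in $V_*\le\Theta M_g$, except in part of the range $11<\kappa<17$.
- Under the PL condition we characterize the worst-case gap for every $M_g$. The best constant is $q^2$, where $q=(\kappa-1)/(\kappa+1)$ (Theorems 3.3 and 4.2).
- For biased gradients we allow all $\kappa$ and $\mu_{min}$, and we find the exact condition for a bound proportional to the additive noise level (Theorems 3.1, 3.2, 4.1 and 4.3).

The table compares the constants as $\alpha\to0$, for ratios used in the experiments of [1]. It takes $\mu_{min}\ge\alpha\gamma_1$, so that all rows apply.

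| $\kappa$ | 2 | 4 | 8 | 32 | 64 |
|---|---|---|---|---|---|
| Bound in [1] | 63 | 255 | 1023 | 16383 | 65535 |
| Bound in [4] | 6 | 30 | 126 | 2046 | 8190 |
| Optimal, nonconvex | 0.11 | 0.36 | 0.60 | 1.49 | 2.85 |
| Optimal, PL | 0.11 | 0.36 | 0.60 | 0.88 | 0.94 |

Section 2 describes the step, Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 states what remains open. Technical proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The expectation $\mathbb E_k$ is conditional on everything generated before $g_k$, which includes $x_k$ and $\mu_k$. Besides $\kappa$ and $q$, we use
$$w=\frac1{\gamma_2}-\frac1{\gamma_1},\quad\ell=\alpha\gamma_1L,\quad\nu_{min}=\frac{\mu_{min}}\alpha,\quad\underline\gamma=\min\{\gamma_2,\nu_{min}\},\quad z_0=\frac{\gamma_1}{\underline\gamma}\ge\kappa.$$
Limits as $\alpha\to0$ are taken with $\nu_{min}$ fixed. Keeping $\mu_{min}$ fixed instead corresponds to the case $\nu_{min}\ge\gamma_1$.

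### 1.1. Related works and motivations

The original analysis of TRish [2] restricts $\kappa$. Curtis and Shi [3] obtain the constant $8\kappa^2-1$ for a second-order version. The best earlier constant known to us is $2(\kappa^2-1)+2\kappa\ell$, proved by Bellavia, Morini and Rebegoldi [4, Theorem 2.2] for first-order TRish with $\ell<1/(2\kappa)$. These constants are all quadratic in $\kappa$. Recent trust-region schemes change the gradient estimator, by variance reduction [8] or momentum [9]. We leave the algorithm unchanged.

Related lower bounds exist for clipped stochastic gradient descent. Koloskova, Hendrikx and Stich [6] determine its neighborhood up to absolute constants, and Nekrasova et al. [7] give results of this kind for convex problems with heavy tails. These works concern the unsquared gradient norm or the convex optimality gap. They do not cover the third regime of TRish or the steplengths $\mu_k$. The quantity in (1) also behaves differently: it can be inflated by slow ascents that alternate with steep descents, and the exact constant has to account for this.

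We use several known ideas. Reducing a moment problem to laws with few atoms is classical [11]. Two-point noise appears in the examples of [2, 6]. Lemma A.1 is an analogue of the mean–median inequality of Hotelling and Solomons [10]. Section 4 uses an exponential drift argument as in [12] and averaging by a test function as in [13]. All the facts we need are proved below.

## 2. The Stochastic Trust-Region-ish Algorithm

Fix $x_0$, $\alpha>0$, $0<\gamma_2\le\gamma_1$ and $\mu_0\ge\mu_{min}>0$. Iteration $k$ of TRishBB [1, Algorithm 1] has three steps.

1. Draw $g_k$. Set $\Delta_k$ equal to $\alpha\gamma_1\|g_k\|$, $\alpha$ or $\alpha\gamma_2\|g_k\|$, according as $\|g_k\|$ lies below, in or above $[1/\gamma_1,1/\gamma_2]$.
2. Let $p_k$ minimize $g_k^Tp+\|p\|^2/(2\mu_k)$ over $\|p\|\le\Delta_k$, and set $x_{k+1}=x_k+p_k$.
3. Choose $\mu_{k+1}\ge\mu_{min}$ by any rule.

The three BB variants in [1] are particular rules. If $\mu_k\ge\alpha\gamma_1$ for all $k$, the method is first-order TRish.

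With $\nu_k=\mu_k/\alpha$, the step is
$$p_k=-\alpha\psi_{\nu_k}(g_k),\qquad\psi_\nu(g)=\phi_\nu(\|g\|)\,g,\qquad\phi_\nu(t)=\min\{\nu,\gamma_1,\max\{1/t,\gamma_2\}\}.$$
For $\nu\ge\gamma_1$ the map $\psi_\nu$ does not depend on $\nu$, and we call it $\psi$. We record three properties.

- **(P1)** We have $\min\{\nu,\gamma_2\}\le\phi_\nu\le\min\{\nu,\gamma_1\}$. The function $\phi_\nu$ is nonincreasing and $t\phi_\nu(t)$ is nondecreasing.
- **(P2)** The map $\psi_\nu$ is $\gamma_1$-Lipschitz. Indeed, it is continuous and piecewise smooth, and its symmetric Jacobian has eigenvalues $\phi_\nu(t)$ and $(t\phi_\nu(t))'$, both in $[0,\gamma_1]$.
- **(P3)** On $\mathbb R$, $\psi_\nu$ is odd and nondecreasing. It is linear if $\nu\le\gamma_2$. If $\gamma_2<\nu\le\gamma_1$, then $\psi_\nu(y)$ equals $\nu y$ on $[0,1/\nu]$, $1$ on $[1/\nu,1/\gamma_2]$, and $\gamma_2y$ beyond. In all cases $|\psi_\nu(y)-\min\{\nu,\gamma_2\}y|\le\gamma_2w$.

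Two scalar quantities will appear in the bounds. The first measures how large a gradient the noise can mask. For $\sigma>0$ let
$$\mathcal R(\sigma)=\sup\{\mathbb EY:\ Y\text{ has two values }-s,t\text{ with }0<s\le t,\ \operatorname{Var}Y\le\sigma^2,\ \mathbb E\psi(Y)\le0\},\tag{2}$$
and let $\mathcal R(0)=0$. This function is nonnegative and nondecreasing, and Lemma A.1 shows that
$$\mathcal R(\sigma)\le\min\{q\sigma,w\},\qquad\mathcal R(\sigma)=q\sigma\ \text{ at }\ \sigma=\tfrac12(1/\gamma_1+1/\gamma_2).\tag{3}$$
The second is defined for $z\ge\kappa$ by
$$\Gamma(z)=\max_{1\le\tau\le\kappa}G(z,\tau)^2,\qquad G(z,\tau)=\frac{\sqrt{\tau(z-1)}-\sqrt{z-\tau}}{1+\tau}.$$

## 3. Convergence Analysis

The hypotheses on $f$ are those of [1].

**Assumption 3.1.** The function $f$ is $C^1$, $f_*=\inf f$ is finite, and $f(x+p)\le f(x)+\nabla f(x)^Tp+\frac L2\|p\|^2$ for all $x,p$.

**Assumption 3.2.** For some $c\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2c(f(x)-f_*)$.

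Taking $p=-\nabla f(x)/L$ gives $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$, so $c\le L$ is no restriction. We set
$$F_k=f(x_k)-f_*,\qquad r_k=\|\nabla f(x_k)\|,\qquad D_k=\mathbb E_k[\nabla f(x_k)^T\psi_{\nu_k}(g_k)].$$
Assumption 3.1 then yields
$$\mathbb E_kF_{k+1}-F_k\le Q_k:=-\alpha D_k+\tfrac L2\mathbb E_k\|p_k\|^2.\tag{4}$$

### 3.1. Analysis with Biased Gradients

**Assumption 3.3.** There are $\omega>0$, $M_1\ge0$ and $M_2\ge\omega^2$ such that, for all $k$,
$$\nabla f(x_k)^T\mathbb E_kg_k\ge\omega r_k^2,\qquad\mathbb E_k\|g_k\|^2\le M_1+M_2r_k^2.$$

The inequality $M_2\ge\omega^2$ can always be arranged by enlarging $M_2$. By (4), $r_k^2\le 2LF_k$ and induction, $F_k$ and $r_k^2$ are integrable.

Put $\bar M=M_2-\omega^2$ and $\sigma(r)=\sqrt{M_1+\bar Mr^2}$. Let $\mathcal A$ be the set of pairs $(r,d)$ with $r\ge0$ and $d=\mathbb E\psi_\nu(Y)$, where $\nu\ge\nu_{min}$ and $Y$ is a real random variable with at most three values satisfying
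$$\mathbb EY=\omega r,\qquad\operatorname{Var}Y\le\sigma(r)^2.$$
The moment problem that governs the nonconvex case is
$$V(z)=\sup_{(r,d)\in\mathcal A}\Big\{r^2-\frac z{\gamma_1}rd\Big\},\qquad V_*=\inf_{z>0}V(z).\tag{5}$$
It does not involve $n$, $L$ or $f$. By (P3), $d\ge\underline\gamma\omega r-\gamma_2w$ on $\mathcal A$, so $V(z)$ is finite for $z>z_0/\omega$.

**Lemma 3.1.** Under Assumption 3.3, for each $k$ and almost every history there is a pair $(r_k,d)\in\mathcal A$, generated with $\nu=\nu_k$, such that $D_k\ge r_kd$. In particular, $D_k\ge\frac{\gamma_1}z(r_k^2-V(z))$ for all $z>0$.

*Proof.* See Appendix B.1. ∎

Call $(R_0,\lambda)$ *admissible* if $R_0\ge0$, $0<\lambda\le\omega$, and
$$\omega r-\mathcal R(\sigma(r))\ge\lambda(r-R_0)\quad\text{for all }r\ge R_0.$$
By (3), the pair $(w/\omega,\omega)$ is always admissible. If
$$q^2\bar M<\omega^2,\tag{6}$$
then so is the pair
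$$R_0=q\sqrt{\frac{M_1}{\omega^2-q^2\bar M}},\qquad\lambda=\omega-q\sqrt{\bar M},\tag{7}$$
because $\omega r-q\sigma(r)$ vanishes at $R_0$ and $\sigma(\cdot)$ is $\sqrt{\bar M}$-Lipschitz.

**Lemma 3.2.** Let Assumptions 3.1 and 3.3 hold, let $(R_0,\lambda)$ be admissible, and suppose $\beta:=\frac12\kappa\ell M_2<\lambda$. Then
$$Q_k\le-\alpha Ar_k(r_k-R)_++\alpha Br_k(R-r_k)_++\tfrac12\alpha\gamma_1\ell M_1,\tag{8}$$
where $A=\underline\gamma(\lambda-\beta)$, $B=\gamma_1\omega$ and $R=\lambda R_0/(\lambda-\beta)$. These constants satisfy $0<A\le B$ and $\alpha AL<2$.

*Proof.* See Appendix B.2. ∎

Since $r(r-R)\ge\frac12(r^2-R^2)$ and $A\le B$, inequalities (4) and (8) imply
$$\mathbb E_kF_{k+1}\le F_k-\tfrac12\alpha A(r_k^2-S),\qquad S=\frac{BR^2+\gamma_1\ell M_1}A.\tag{9}$$

We begin with the PL case.

**Theorem 3.1.** Under Assumption 3.2 and the hypotheses of Lemma 3.2, let $\eta=2\gamma_1\ell M_2/A$. Then, for all $k$,
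$$\sqrt{2c\,\mathbb EF_k}\le R+\Big[2c(1+\eta)\Big(1-\frac{\alpha cA}2\Big)^kF_0+\frac{2\gamma_1\ell(M_1+2M_2S)}A\Big]^{1/2}.\tag{10}$$
In particular, $\limsup_k\mathbb EF_k\le R_0^2/(2c)+O(\sqrt\alpha)$.

*Proof.* Let $\varrho=R/\sqrt{2c}$ and $W_k=(\sqrt{F_k}-\varrho)_+^2$. Let $\tau=(1-\varrho/\sqrt{F_k})_+$, with $\tau=0$ if $F_k=0$. Define vectors of $\mathbb R^{n+1}$ by
$$a=\Big(\frac{\nabla f(x_k)}{\sqrt{2L}},\ \sqrt{F_k-\frac{r_k^2}{2L}}\Big),\qquad b=\Big(\sqrt{\tfrac L2}\,p_k,\ 0\Big).$$
Then $\|a\|^2=F_k$ and $\|(1-\tau)a\|\le\varrho$. Assumption 3.1 gives $\sqrt{F_{k+1}}\le\|a+b\|\le\|\tau a+b\|+\varrho$. Hence
$$W_{k+1}\le\|\tau a+b\|^2=W_k+\tau\nabla f(x_k)^Tp_k+\tfrac L2\|p_k\|^2,$$
and therefore
$$\mathbb E_kW_{k+1}\le W_k+\tau Q_k+\tfrac12(1-\tau)\alpha\gamma_1\ell(M_1+M_2r_k^2).$$

If $\tau>0$, the PL condition gives $r_k\ge\sqrt{2cF_k}>R$ and $\tau r_k(r_k-R)\ge2cW_k$. If $\tau=0$, then $W_k=0$. In both cases, (8) yields
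$$\mathbb E_kW_{k+1}\le(1-2\alpha cA)W_k+\tfrac12\alpha\gamma_1\ell M_1+\tfrac14\eta\alpha Ar_k^2.$$
Add $\eta$ times (9) and use $r_k^2\ge2cF_k$. For $\Phi_k=W_k+\eta F_k$ this gives
$$\mathbb E_k\Phi_{k+1}\le\Big(1-\frac{\alpha cA}2\Big)\Phi_k+\tfrac12\alpha\gamma_1\ell(M_1+2M_2S).$$
The contraction factor lies in $(0,1)$, and $\Phi_0\le(1+\eta)F_0$. Iterating shows that $2c\,\mathbb EW_k$ is at most the bracket in (10). Minkowski's inequality applied to $\sqrt{F_k}\le\varrho+\sqrt{W_k}$ completes the proof. ∎

**Theorem 3.2.** Let Assumptions 3.1 and 3.3 hold. For every $z>0$ with $z\ell M_2<2$ and every $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb Er_k^2\le\frac1{2-z\ell M_2}\Big(2V(z)+z\ell M_1+\frac{2zF_0}{\alpha\gamma_1K}\Big).\tag{11}$$
Thus the upper limit in $K$ is at most $V_*+o(1)$ as $\alpha\to0$. Under the hypotheses of Lemma 3.2, the average is also at most $S+2F_0/(\alpha AK)$.

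*Proof.* By (4), (P1) and Lemma 3.1,
$$\mathbb E_kF_{k+1}-F_k\le-\frac{\alpha\gamma_1}z(r_k^2-V(z))+\frac{\alpha\gamma_1\ell}2(M_1+M_2r_k^2).$$
Taking expectations, summing and using $F_K\ge0$ gives (11). The last claim follows from (9) in the same way. ∎

When $M_2\ge\omega^2$, the hypotheses of [1, Theorems 3.1 and 3.2] force $\kappa<2$ and $\mu_{min}\le\alpha\gamma_2$. Neither is needed here.

If $M_1=0$ and (6) holds, the pair (7) gives $R=S=0$. The method then converges exactly, and linearly under the PL condition. For $\omega=1$, condition (6) is weaker than the conditions $\sqrt{M_2}(1-1/\kappa)<1$ of [2] and $4M_2(1-\kappa^{-2})<1$ of [4]. It holds for every $\kappa$ when $M_2\le2$.

### 3.2. Analysis with Unbiased Gradients

**Assumption 3.4.** For all $k$, $\mathbb E_kg_k=\nabla f(x_k)$ and $\mathbb E_k\|g_k-\nabla f(x_k)\|^2\le M_g$.

This implies Assumption 3.3 with $(\omega,M_1,M_2)=(1,M_g,1)$, and we use these values in (5) and (8)–(10). The next lemma enlarges the range of stepsizes.

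**Lemma 3.3.** Under Assumptions 3.1 and 3.4,
$$Q_k\le-\alpha(1-\ell/2)D_k+\tfrac12\alpha\gamma_1\ell M_g.$$

*Proof.* See Appendix B.3. ∎

For $\ell<2$, Lemmas 3.1 and 3.3 combine to give
$$\mathbb E_kF_{k+1}\le F_k-\frac{\alpha\gamma_1(2-\ell)}{2z}\big(r_k^2-U(z)\big),\qquad U(z)=V(z)+\frac{z\ell M_g}{2-\ell}.\tag{12}$$
Moreover, Lemma A.3 shows that
$$V(z)\le\Gamma(z)M_g\qquad\text{for all }z\ge z_0.\tag{13}$$

**Theorem 3.3.** Let Assumptions 3.1, 3.2 and 3.4 hold, with $\alpha<2/(\gamma_1L)$ and any $\mu_{min}>0$. Then (10) holds with $R=\mathcal R(\sqrt{M_g})$, $A=\underline\gamma(1-\ell/2)$ and $B=\gamma_1(1-\ell/2)$. Consequently,
$$\limsup_{k\to\infty}\mathbb EF_k\le\frac{\mathcal R(\sqrt{M_g})^2}{2c}+O(\sqrt\alpha)\le\frac{\min\{q^2M_g,w^2\}}{2c}+O(\sqrt\alpha).$$
In addition, for all $z\ge z_0$ and all $k$,
$$\mathbb EF_k\le\Big(1-\frac{c\alpha\gamma_1(2-\ell)}z\Big)^kF_0+\frac{U(z)}{2c}.\tag{14}$$

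*Proof.* Lemmas 3.1 and A.2 give $D_k\ge\underline\gamma r_k(r_k-R)_+-\gamma_1r_k(R-r_k)_+$. By Lemma 3.3, (8) holds with the stated constants, which satisfy $0<A\le B$ and $\alpha AL\le\frac12$. The proof of Theorem 3.1 uses nothing else from Lemma 3.2, so (10) follows.

For (14), insert $r_k^2\ge2cF_k$ in (12) and iterate, noting that $c\alpha\gamma_1(2-\ell)\le\ell(2-\ell)\le1\le z$. ∎

The next theorem is our main result.

**Theorem 3.4.** Let Assumptions 3.1 and 3.4 hold, with $\alpha<2/(\gamma_1L)$ and any $\mu_{min}>0$. For all $z\ge z_0$ and $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le V(z)+\frac{z\ell M_g}{2-\ell}+\frac{2z\,(f(x_0)-f_*)}{(2-\ell)\alpha\gamma_1K}.\tag{15}$$
Thus the upper limit in $K$ is at most $V_*+o(1)$ as $\alpha\to0$. The constant $\Theta=\sup_{M_g>0}V_*/M_g$ satisfies $q^2\le\Theta\le\inf_{z\ge z_0}\Gamma(z)$, and:

1. if $\kappa\le11$ and $z_0\le\kappa+1$, then $\Theta=q^2$;
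2. if $z_0\ge\min\{\kappa+1,17\}$, then $\Theta=\Gamma(z_0)$;
3. if $\kappa\ge3+2\sqrt2$ and $z_0\to\infty$, then $\Theta/z_0\to(3-2\sqrt2)/4$, uniformly in $\kappa$.

*Proof.* Summing (12) gives (15). A large constant $Y=r$ with $\nu=\nu_{min}$ has $d=\underline\gamma r$, so $V(z)=\infty$ for $z<z_0$. Hence $V_*=\inf_{z\ge z_0}V(z)$, which proves the limit statement. The claims about $\Theta$ are proved in Appendix B.4. ∎

These bounds improve (1) for every stepsize it allows. Its hypotheses give $z_0\le\kappa+1$ and $\ell\le1/(8\kappa)$. Since $\sqrt\tau/(1+\tau)\le\frac12$, we have $G(\kappa+1,\tau)\le\frac12(\sqrt\kappa-1/\sqrt\kappa)$ on $[1,\kappa]$. Therefore
$$\frac{U(\kappa+1)}{M_g}\le\frac{(\kappa-1)^2}{4\kappa}+\frac{(\kappa+1)\ell}{2-\ell}\le\frac{(\kappa-1)^2}{4\kappa}+\frac2{15}\le\frac{16\kappa^2-1}{64\kappa}.$$
So (14) and (15) lower the limits in [1, Theorems 3.3 and 3.4] by a factor of at least $64\kappa$. The first of these estimates is also below the constant of [4] whenever the latter applies.

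The condition $\ell<2$ is necessary for a bound proportional to $M_g$. Take $f(x)=Lx^2/2$, exact gradients, $\mu_k\ge\alpha\gamma_1$ and $\ell\ge2$. Then either some $x_0\ne0$ is mapped to $-x_0$, or $|x_k|$ increases from every $x_0\ne0$.

## 4. Worst-Case Examples

In this section $\gamma_1>\gamma_2$, since otherwise $\mathcal R$ and $V_*$ vanish. All the examples are one-dimensional.

### 4.1. Objectives Satisfying the PL Condition

Here $f(x)=cx^2/2$ and $\mu_k\ge\alpha\gamma_1$ for all $k$.

**Theorem 4.1.** Let $r=w/(2\omega)$ and $x_0=r/c$, and suppose $\omega r\le q\sigma(r)$. There are stochastic gradients satisfying Assumption 3.3, and indices $k_\alpha$, such that $\alpha k_\alpha\to\infty$ and $2c\,\mathbb EF_{k_\alpha}\to r^2$ as $\alpha\to0$.

*Proof.* Let $m_k=cx_k$ and $\vartheta=\omega r/(q\sigma(r))\le1$. Take $g_k=\omega m_k\pm\vartheta\sigma(m_k)$ with independent fair signs. Assumption 3.3 holds.

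When $m_k=r$, the two values of $g_k$ are $1/\gamma_2$ and $-1/\gamma_1$. So $\mathbb E_k\psi(g_k)$ is a Lipschitz function of $m_k$ that vanishes at $r$. Also $\mathbb E_k\psi(g_k)^2=O(1+(m_k-r)^2)$.

It follows that $e_k=\mathbb E(m_k-r)^2$ satisfies $e_{k+1}\le(1+C\alpha)e_k+C\alpha^2$ for $\alpha\le1$, with $C$ independent of $\alpha$. Since $e_0=0$, we get $e_k\le\alpha\exp(C\alpha k)$. Take $k_\alpha=\lfloor\log(1/\alpha)/(2C\alpha)\rfloor$. ∎

At these indices the bracket in (10) tends to zero. If (6) holds, choosing $M_1$ so that $R_0=r$ shows that the coefficient of $\sqrt{M_1}$ in (7) cannot be reduced. If (6) fails, the theorem applies for every $M_1\ge0$. Then no bound of the form (10) has a limiting radius that vanishes with $M_1$.

For unbiased gradients the obstruction persists for all time.

**Theorem 4.2.** For all $M_g,\varepsilon>0$ there are $x_0$, stochastic gradients satisfying Assumption 3.4, and constants $C,\delta>0$ such that, whenever $c\alpha\gamma_1<1$,
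$$\sup_k\mathbb P\big(f'(x_k)\le\mathcal R(\sqrt{M_g})-2\varepsilon\big)\le C\exp(-\delta/\alpha).$$

*Proof.* Choose $Y$ feasible in (2) with mean $y>\mathcal R(\sqrt{M_g})-\varepsilon$. Its positive value has probability $\pi\le\frac12$ (see the proof of Lemma A.1). Lowering $\pi$ slightly reduces the variance, so we may assume that $\mathbb E\psi(Y)<0$ and that $\pi$ is rational. Fix $\zeta>0$ with $\rho:=\mathbb E\exp(\zeta\psi(Y))<1$.

Let $x_0=y/c$ and $g_k=cx_k+Y_k-y$, with independent copies $Y_k$ of $Y$. Then $e_k=y-cx_k$ satisfies
$$e_{k+1}=e_k+c\alpha\psi(Y_k-e_k),$$
which is a convex combination of $e_k$ and $Y_k$. Hence $e_k\in[-s,t]$ and $|\psi(g_k)|\le H:=\gamma_1(s+t)$.

Set $Z_k=\exp(\zeta e_k/(c\alpha))$. If $e_k\ge0$, monotonicity of $\psi$ gives $\mathbb E_kZ_{k+1}\le\rho Z_k$. If $e_k<0$, then $Z_{k+1}\le\exp(\zeta H)$. So $\mathbb EZ_k\le\exp(\zeta H)/(1-\rho)$ for all $k$, and Markov's inequality for the event $e_k\ge\varepsilon$ gives the claim. ∎

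Hence the worst-case limiting gap as $\alpha\to0$ is exactly $\mathcal R(\sqrt{M_g})^2/(2c)$, and by (3) the constant $q^2$ is optimal. The example is a finite sum of quadratics of curvature $c$. The BB quotient of the variant TRishBB_v1 in [1] then equals $1/c$, so the example applies to that variant whenever $\mu_0,\mu_{max}\ge\alpha\gamma_1$.

### 4.2. Nonconvex Objectives

A *cycle* is a pair of points $(r_1,d_1),(r_2,d_2)\in\mathcal A$ with $r_1d_1\le0<r_2d_2$; here the subscripts label the two points, not iterations. Its *value* is
$$\theta r_1^2+(1-\theta)r_2^2,\qquad\theta=\frac{r_2d_2}{r_2d_2-r_1d_1}.$$
The weight $\theta$ is the fraction of time on the first slope for which ascent and descent cancel. By Lemma A.4, $V_*$ is the supremum of these values when $M_1>0$. We write $(Y_i,\nu_i)$ for the data generating $(r_i,d_i)$.

**Theorem 4.3.** Fix $\alpha>0$ and all the constants, with $M_1>0$. Suppose that
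$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le V'+C\,\frac{1+F_0}K$$
for all $K$ and all runs of TRishBB satisfying Assumptions 3.1 and 3.3. Then $V'\ge V_*$.

*Proof.* Fix a cycle. We may assume $r_1>0$, since otherwise its value is zero. Put
$$b_1=-\alpha d_1,\quad b_2=\alpha d_2,\quad h=K^{2/3},\quad X=\theta Kb_1+h,\quad X'=X+(1-\theta)Kb_2+2h+b_1.$$

Consider the chain started at $0$ whose increments are independent copies of $-\alpha\psi_{\nu_1}(Y_1)$ when $x_k\le X$, and of $\alpha\psi_{\nu_2}(Y_2)$ when $x_k>X$. Let $n_1(k)$ and $n_2(k)$ count the two kinds of step before time $k$. Then
$$x_k=b_1n_1(k)+b_2n_2(k)+N_k,$$
where $N_k$ is a martingale with bounded increments. By Doob's inequality, $\max_{k\le K}|N_k|\le h$ with probability $1-O(K^{-1/3})$.

On this event, induction gives $x_k\le X$ for $k\le\theta K$. If $b_1=0$, then $\theta=1$ and $n_1(K)=K$. If $b_1>0$, then $x_k>X$ whenever $n_1(k)>\theta K+2h/b_1$. In both cases $n_1(K)=\theta K+O(h)$, and $x_k\in[-h,X']$ for all $k\le K$.

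Only finitely many points are reachable in $K$ steps, so some interval $(X,X+\delta)$ with $0<\delta<1$ contains none of them. Define $f'=r_1$ on $[-h,X]$ and $f'=-r_2$ on $[X+\delta,X']$, with linear interpolation in between. Outside $[-h,X']$, join $f'$ to zero with slope $L$ and continue it by zero. The slope of $f'$ never exceeds $L$, so Assumption 3.1 holds. Since $\theta r_1b_1=(1-\theta)r_2b_2$, we have $F_0=O(h)$.

Use $(g_k,\mu_k)=(Y_1,\alpha\nu_1)$ on the first slope and $(-Y_2,\alpha\nu_2)$ on the second, with fresh samples, and $(\omega f'(x_k),\mu_{min})$ elsewhere. Assumption 3.3 holds, and on the event above the iterates coincide with the chain. Letting $K\to\infty$ shows that $V'$ is at least the value of the cycle. ∎

For unbiased gradients, a single smooth function suffices.

**Theorem 4.4.** For all $M_g,\varepsilon>0$ there are a $C^\infty$ function $f$, bounded below and with $|f''|\le L$, a starting point, stochastic gradients satisfying Assumption 3.4, and a rule $\mu_k=\alpha\nu(x_k)\ge\mu_{min}$, such that for all sufficiently small $\alpha$,
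$$\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb Ef'(x_k)^2\ge V_*-\varepsilon.$$

*Proof.* Take a cycle of value greater than $V_*-\varepsilon$, and let $R=\mathcal R(\sqrt{M_g})$. Lemma A.2 gives $r_1\le R$. If $r_1d_1=0$ or $r_2\le R$, the value is at most $R^2$ and Theorem 4.2 supplies the example. So assume $r_1d_1<0$ and $r_2>R$.

Construct smooth periodic functions $m(x)$ and $\zeta(x)\in[0,1]$ whose period consists of four pieces:

1. an interval of length $T/r_1$ on which $(m,\zeta)=(r_1,0)$;
2. a transition, independent of $T$, on which $m$ first decreases to $-r_2$ with $|m'|\le L$, and then $\zeta$ increases to $1$;
3. an interval on which $(m,\zeta)=(-r_2,1)$;
4. the mirror image of the transition.

For large $T$, choose the length $T/r_2+O(1)$ of the third piece so that $m$ has mean zero. A primitive $f$ of $m$ is then periodic.

With fresh independent samples of $Y_1,Y_2$ at each iteration, set
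$$g=m+(1-\zeta)(Y_1-r_1)-\zeta(Y_2-r_2),\qquad\nu=(1-\zeta)\nu_1+\zeta\nu_2.$$
Assumption 3.4 holds. The drift $b(x)=-\mathbb E\psi_{\nu(x)}(g)$ is periodic and Lipschitz. Where $\zeta=0$, monotonicity gives $b\ge-d_1>0$. Everywhere else $m=-r_2$, and Lemma A.2 applied to $-g$ gives $b\ge\underline\gamma(r_2-R)>0$.

Define, with integrals over one period,
$$I_T=\frac{\int m^2/b}{\int1/b}.$$
We have $b=-d_1$ on the first piece and $b=d_2$ on the third, while the transitions contribute $O(1)$ to each integral. So $I_T$ tends to the value of the cycle. Fix $T$ with $I_T>V_*-\varepsilon$.

Let $H'=(m^2-I_T)/b$. Then $H$ is periodic and $H'$ is Lipschitz. The steps are uniformly $O(\alpha)$, so
$$\mathbb E_kH(x_{k+1})-H(x_k)=\alpha\big(f'(x_k)^2-I_T\big)+O(\alpha^2).$$
Summing gives $\frac1K\sum_{k<K}\mathbb Ef'(x_k)^2=I_T+O(\alpha)+O(1/(\alpha K))$, which proves the claim. ∎

## 5. Conclusion

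For small stepsizes, the worst-case average squared gradient norm of TRishBB is exactly $V_*$. Under the PL condition and with unbiased gradients, the worst-case gap is exactly $\mathcal R(\sqrt{M_g})^2/(2c)$. In the parameter range of [1], widening the normalization interval therefore costs a factor linear in $\kappa$ on nonconvex problems and a bounded factor on PL problems.

Some questions remain open. We do not claim that the terms vanishing with $\alpha$ are optimal. When $\kappa>11$ and $z_0<\min\{\kappa+1,17\}$, the constant $\Theta$ is determined by (5), but we have no simpler formula for it. The lower bounds for biased gradients concern finite horizons, and Theorem 4.3 uses the fact that Assumption 3.1 bounds curvature only from above. Finally, the nonconvex examples use the freedom of the framework in choosing $\mu_k$, so a specific BB rule might do better when $\mu_{min}<\alpha\gamma_1$.

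## Appendix A. Some intermediate results

**Lemma A.1.** The relations (3) hold.

*Proof.* Let $Y$ be feasible in (2) with $\mathbb EY>0$. Put $\pi=\mathbb P(Y=t)$, $P_+=\pi t$ and $P_-=(1-\pi)s$. From $\pi\psi(t)\le(1-\pi)\psi(s)$ and (P1) we get $\pi\le\frac12$ and $P_+\le\kappa P_-$.

Let $a=\sqrt{(1-\pi)/\pi}\ge1$. Since $P_+>P_-$,
$$\sqrt{\operatorname{Var}Y}=aP_++P_-/a\ge P_++P_-.$$
Hence $\mathbb EY=P_+-P_-\le q(P_++P_-)\le q\sigma$. Also $\mathbb EY\le w$ by (P3).

The variable equal to $-1/\gamma_1$ or $1/\gamma_2$ with equal probabilities has $\mathbb E\psi(Y)=0$ and $\mathbb EY=q\sqrt{\operatorname{Var}Y}$. This gives the equality case. ∎

**Lemma A.2.** Let $Y$ be a real random variable with mean $y$ and variance at most $\sigma^2$, and let $\rho=\mathcal R(\sigma)$. For every $\nu>0$,
$$\mathbb E\psi_\nu(Y)\ge\min\{\nu,\gamma_2\}(y-\rho)_+-\gamma_1(\rho-y)_+.$$

*Proof.* It suffices to treat $y>\rho$. Translating $Y$ and using (P2) then gives the case $y=\rho$, and from it the case $y<\rho$. The claim is immediate for $\nu\le\gamma_2$, so we may assume $\gamma_2<\nu\le\gamma_1$.

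Let $v=1/\gamma_2$ and $\chi(x)=v\psi_\nu(x)-x$. This function is odd, is linear on $[-1/\nu,1/\nu]$, equals $(v-x)_+$ for $x\ge1/\nu$, and is smallest at $-1/\nu$. We must show that $\mathbb E\chi(Y)\ge-\rho$. We will use the following fact.

> $(*)$ If $Z$ has values $-s,t$ with $0<s\le1/\nu\le t$, variance at most $\sigma^2$, and $\mathbb E\psi_\nu(Z)\le0$, then $\mathbb EZ\le\rho$.

Indeed, $\psi(t)=\psi_\nu(t)$ and $\psi(-s)\le\psi_\nu(-s)$, so $Z$ is feasible in (2).

Suppose $\mathbb E\chi(Y)<-\rho$. Replace $Y$ by $\max\{Y,-1/\nu\}$, and then by its conditional mean on each of the events $\{Y\le1/\nu\}$ and $\{Y>1/\nu\}$. Neither operation lowers the mean or raises the variance. Neither raises $\mathbb E\chi(Y)$, the second by Jensen's inequality. Since $\mathbb EY>0>\mathbb E\chi(Y)$, the new variable has values $-s,t$ as in $(*)$. Its mean exceeds $\rho$, so $\mathbb E\psi_\nu(Y)>0$.

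If $t>v$, lower $t$ continuously to $v$. This reduces the variance and preserves $\mathbb E\chi(Y)$. If $\mathbb E\psi_\nu(Y)$ reached zero on the way, we would have $\mathbb EY=-\mathbb E\chi(Y)>\rho$ there, contradicting $(*)$.

We may therefore assume $t\le v$ and $\mathbb E\psi_\nu(Y)=\pi-\pi'>0$, where $\pi=\mathbb P(Y=t)$ and $\pi'=(1-\pi)\nu s\le1-\pi$. Let $Z$ equal $t$ with probability $\pi'$, and $-s'$ otherwise, where $s'=s(1-\pi)/(1-\pi')\le s$. Then $\mathbb E\psi_\nu(Z)=0$. Since $\pi'\le\min\{\pi,1-\pi\}$, we also have $\operatorname{Var}Z\le\operatorname{Var}Y$. But
$$\mathbb EZ=-\mathbb E\chi(Z)=-\mathbb E\chi(Y)+(\pi-\pi')(v-t)>\rho,$$
which contradicts $(*)$. ∎

**Lemma A.3.** Let $z\ge z_0$ and $\nu\ge\nu_{min}$. If $Y$ has finitely many values and mean $y\ge0$, then
$$y^2-\frac z{\gamma_1}\,y\,\mathbb E\psi_\nu(Y)\le\Gamma(z)\operatorname{Var}Y.$$

*Proof.* For fixed $y$, both sides are affine in the law of $Y$. The laws on a given finite set with mean $y$ form a polytope whose vertices have at most two atoms, so it suffices to treat those. If $Y\ge0$, the left side is nonpositive because $z\phi_\nu\ge\gamma_1$.

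Otherwise $Y$ has values $-s<0<t$. Define $P_\pm$ as in Lemma A.1, and put $a=z\phi_\nu(s)/\gamma_1$ and $b=z\phi_\nu(t)/\gamma_1$, both in $[1,z]$. The left side equals
$$\begin{aligned}&(P_+-P_-)\big((a-1)P_--(b-1)P_+\big)\\&\qquad=P_+P_-\big(\sqrt{a-1}-\sqrt{b-1}\big)^2-\big(P_-\sqrt{a-1}-P_+\sqrt{b-1}\big)^2.\end{aligned}\tag{16}$$
If $a\le b$, the first expression is nonpositive, since $P_+\ge P_-$.

If $\tau=a/b>1$, then (P1) gives $t/s\ge\tau$, so
$$P_+P_-=\frac{st}{(s+t)^2}\operatorname{Var}Y\le\frac\tau{(1+\tau)^2}\operatorname{Var}Y.$$
Thus (16) is at most $J(\tau)^2\operatorname{Var}Y$, where
$$J(\tau)=\frac\tau{1+\tau}\Big(\sqrt{b-1/\tau}-\sqrt{(b-1)/\tau}\Big).$$
For fixed $b$, both factors are nonnegative and increasing on $\tau\ge1$. Hence $J(\tau)\le J(z/b)=G(z,z/b)$. Finally, $a\ne b$ forces $\nu>\gamma_2$, so $z/b=\gamma_1/\phi_\nu(t)\le\kappa$. ∎

**Lemma A.4.** If $\gamma_1>\gamma_2$ and $M_1>0$, then $V_*$ equals the supremum $W$ of the values of all cycles.

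*Proof.* Since $\theta r_1d_1+(1-\theta)r_2d_2=0$, each value is at most $V(z)$ for every $z$. So $W\le V_*<\infty$.

The set $\mathcal A$ contains a point with $rd<0$. To see this, let $Y$ take the values $1/\gamma_2$ and $-s$ with odds $s\sqrt{\gamma_1\gamma_2}:1$. For small $s$ we have $\mathbb EY>0$, $\mathbb E\psi(Y)<0$ and $\operatorname{Var}Y\le M_1$.

By the definition of $W$, every point with $rd=0$ has $r^2\le W$, and
$$\frac{r_2^2-W}{r_2d_2}\le\frac{W-r_1^2}{-r_1d_1}\qquad\text{whenever }r_1d_1<0<r_2d_2.$$
Let $z/\gamma_1$ be the supremum of the left side. It is finite by this inequality, and positive because $r_2$ can be arbitrarily large. Then $r^2-zrd/\gamma_1\le W$ on all of $\mathcal A$, so $V_*\le W$. ∎

## Appendix B. Proofs from Section 3

### B.1. Proof of Lemma 3.1

Condition on the history. If $r_k=0$, take $Y=0$. Otherwise let $e=\nabla f(x_k)/r_k$. Given $g_k\ne0$, let $Y=\pm\|g_k\|$ with probabilities $\frac12(1\pm e^Tg_k/\|g_k\|)$, and let $Y=0$ if $g_k=0$. Then
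$$\mathbb EY=e^T\mathbb E_kg_k\ge\omega r_k,\qquad\mathbb EY^2=\mathbb E_k\|g_k\|^2,\qquad r_k\mathbb E\psi_{\nu_k}(Y)=D_k.$$
In particular, $\operatorname{Var}Y\le\sigma(r_k)^2$. Translate $Y$ downwards so that its mean is $\omega r_k$. By monotonicity this does not raise $\mathbb E\psi_{\nu_k}(Y)$.

By (P3), the line splits into at most three intervals on which $\psi_{\nu_k}$ is convex. In the nonlinear case the break points are $-1/\gamma_2$ and $1/\min\{\nu_k,\gamma_1\}$. Replace $Y$ by its conditional mean on each interval. This preserves the mean and raises neither the variance nor $\mathbb E\psi_{\nu_k}(Y)$. ∎

### B.2. Proof of Lemma 3.2

Let $\underline\gamma_k=\min\{\nu_k,\gamma_2\}\in[\underline\gamma,\gamma_1]$. Since $\min\{\nu_k,\gamma_1\}^2\le\kappa\gamma_1\underline\gamma_k$,
$$\tfrac L2\mathbb E_k\|p_k\|^2\le\tfrac12\alpha\gamma_1\ell M_1+\alpha\underline\gamma_k\beta r_k^2.$$

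If $r_k\ge R_0$, Lemmas 3.1 and A.2 give $D_k\ge\underline\gamma_k\lambda r_k(r_k-R_0)$. Hence
$$-D_k+\underline\gamma_k\beta r_k^2\le-\underline\gamma_k(\lambda-\beta)r_k(r_k-R),$$
and (8) follows from $A\le\underline\gamma_k(\lambda-\beta)\le B$.

If $r_k<R_0$, then $\mathcal R(\sigma(r_k))\le\mathcal R(\sigma(R_0))\le\omega R_0$, and the same lemmas give $D_k\ge-\gamma_1\omega r_k(R_0-r_k)$. Since $\beta r_k\le\beta R_0\le\omega(R-R_0)$, we obtain
$$-D_k+\underline\gamma_k\beta r_k^2\le\gamma_1\omega r_k(R-r_k),$$
which again gives (8).

Finally, $\alpha AL\le\ell\lambda<2\lambda^2/(\kappa M_2)\le2$. ∎

### B.3. Proof of Lemma 3.3

By (P1), $\|\psi_\nu(g)\|^2\le\gamma_1g^T\psi_\nu(g)$. Let $\xi=g_k-\nabla f(x_k)$. Since $\mathbb E_k\xi=0$ and $\nu_k$ is determined before $g_k$,
$$\mathbb E_k[g_k^T\psi_{\nu_k}(g_k)]=D_k+\mathbb E_k\big[\xi^T\big(\psi_{\nu_k}(g_k)-\psi_{\nu_k}(\nabla f(x_k))\big)\big]\le D_k+\gamma_1M_g,$$
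where the inequality uses (P2). Thus $\mathbb E_k\|p_k\|^2\le\alpha^2\gamma_1(D_k+\gamma_1M_g)$. Substituting in (4) proves the lemma. ∎

### B.4. The constant in Theorem 3.4

The upper bound on $\Theta$ follows from (13). If $\kappa=1$, all the quantities vanish, so let $\kappa>1$. Since $V_*=\inf_{z\ge z_0}V(z)$,
$$V_*\ge r^2-\frac{z_0}{\gamma_1}rd\qquad\text{for all }(r,d)\in\mathcal A\text{ with }d\le0.\tag{17}$$
The equiprobable variable of Lemma A.1 then gives $\Theta\ge q^2$.

For $1\le\tau<z$, differentiation gives
$$2(1+\tau)^2\,\partial_\tau G=\frac{2z+1-\tau}{\sqrt{z-\tau}}-(\tau-1)\sqrt{\frac{z-1}\tau}.$$
Comparing squares shows that $\partial_\tau G$ has the sign of
$$N(z,\tau)=(1+\tau)^2-(z-\tau)(\tau^2-6\tau+1).$$

*Item 1.* Let $z\le12$. If $\tau^2-6\tau+1\le0$, then $N>0$. Otherwise $\tau>5$, and
$$N(z,\tau)\ge N(12,\tau)=\tau\big(\tau-\tfrac{17}2\big)^2+\tfrac{11}4\tau-11>0.$$
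So $\Gamma(\kappa+1)=G(\kappa+1,\kappa)^2=q^2$ for $\kappa\le11$.

*Item 2.* We first show that $G(z_0,\cdot)$ has a maximizer on $[1,\kappa]$ with $\tau\le z_0-1$. This is automatic if $z_0\ge\kappa+1$. Otherwise $z_0\ge17$ and $\kappa>16$. Since $N(z_0,\tau)>0$ for $\tau\ge z_0-1$, on that range
$$G(z_0,\tau)\le G(z_0,z_0)<\frac{z_0-1/2}{z_0+1}<G(z_0,7).$$
To check the last inequality, note that both sides increase for $z_0\ge17$, and that
$$G(17,7)>0.927>\frac{18.5}{20},\qquad G(19,7)>0.97>\frac{20.5}{22},\qquad G(21,7)>1.$$

Fix such a maximizer $\tau$, which exceeds $1$ because $G(z_0,1)=0$. Let $Y$ equal $\tau/\gamma_1$ with probability $\pi$ and $-1/\gamma_1$ otherwise, where
$$\frac{1-\pi}\pi=\sqrt{\frac{\tau(z_0-\tau)}{z_0-1}}.$$
This ratio is at least $1$, because $(\tau-1)(z_0-1-\tau)\ge0$. Hence $d=\mathbb E\psi(Y)=2\pi-1\le0$.

In (16) we now have $a=z_0$, $b=z_0/\tau$ and $t/s=\tau$, and the last square vanishes. In particular $r=\mathbb EY>0$, and
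$$r^2-z_0rd/\gamma_1=\Gamma(z_0)\operatorname{Var}Y.$$
Taking $M_g=\operatorname{Var}Y$ in (17) gives $\Theta\ge\Gamma(z_0)$.

*Item 3.* Uniformly on $1\le\tau\le z$,
$$\frac{G(z,\tau)}{\sqrt z}=\frac{\sqrt\tau-1}{1+\tau}+O(1/z).$$
The leading term has maximum $(\sqrt2-1)/2$, attained at $\tau=3+2\sqrt2$. The claim follows from item 2. ∎
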